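# Exact Convex Envelopes of Nonconvex Quadratic Programs from Piecewise Doubly Nonnegative Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yıldırım showed that the copositive relaxation of a nonconvex quadratic program induces the convex envelope of the objective function, provided that no recession direction has negative curvature. We show that the completely positive cone in this theorem can be replaced by a semidefinite representable cone. We divide the range of every ratio $z_i/(z_i+z_j)$ into $r$ equal intervals and attach one doubly nonnegative matrix to each resulting cell of the orthant. This gives a cone that depends only on $r$ and the dimension. For every instance covered by Yıldırım's theorem and all sufficiently large $r$, the induced underestimator equals the convex envelope on the whole feasible region. The threshold on $r$ is independent of the linear part of the objective. No boundedness, rationality or nondegeneracy is assumed, and the result extends to binary and complementarity constraints. In contrast, we give an instance in five variables for which no level of Parrilo's hierarchy yields the convex envelope.

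## 1 Introduction

Consider the quadratic program

$$
\text{(QP)}\qquad \ell^*=\inf\{q(x):x\in S\},\qquad q(x)=x^TQx+2c^Tx,
$$

where $Q$ is symmetric and $S=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ is nonempty.

Yıldırım [23] associates a convex underestimator $\ell_{\mathcal K}(\cdot)$ of $q$ with each cone $\mathcal K$ in a family of matrix cones. His main result states that, if $S$ has no recession direction of negative curvature, then the completely positive cone yields the convex envelope of $q$ on $S$. That cone is intractable. For the doubly nonnegative cone, he obtains the same conclusion for polytopes with $n\le4$. For every $n\ge5$, he constructs instances with a finite optimal value whose doubly nonnegative underestimator is identically $-\infty$.

We prove the convex envelope theorem, in every dimension and under the same hypothesis, for a fixed sequence of semidefinite representable cones. We establish the following results.

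1. We define cones $\mathcal D_1,\mathcal D_2,\dots$ in Yıldırım's family, where $\mathcal D_1$ is the doubly nonnegative cone. They are independent of the data and use only semidefinite blocks of order $n+1$. For every $(A,b,Q)$ and all sufficiently large $r$, the cone $\mathcal D_r$ yields the same underestimator as the completely positive cone, simultaneously for all $c$ and all $x\in S$ (Theorem 3.1).
2. The same holds in the presence of constraints $g(x)=0$, where $g$ is quadratic and nonnegative on $S$ (Theorem 5.1). This covers Burer's mixed-binary programs and addresses the extension proposed at the end of [23].
3. Parrilo's hierarchy does not have this property, and neither do arbitrary subdivisions of small diameter (Proposition 6.1).

We now describe related work. The exactness of the copositive relaxation is due to Burer [7]; see [15] for a geometric treatment of its extensions. Convex envelopes are derived from lifted convex hulls in [1, 10, 23]. Anstreicher and Burer [2] give semidefinite descriptions of these hulls for triangulated polytopes of dimension at most three. Santana and Dey [19] give a second-order cone representation of the convex hull of one quadratic equation over a polytope, and hence of the convex envelope. Their representation is built from the given quadratic and polytope, whereas our cones are fixed in advance.

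Among hierarchies fixed in advance, sum-of-squares relaxations converge at rate $O(r^{-4})$ under a constraint qualification [4]. For a single objective, they converge finitely under nondegenerate optimality conditions [17]. Parrilo's cones [18] certify every copositive matrix of order five [20] and the matrices in the de Klerk–Pasechnik conjecture [3], but they miss copositive matrices of order six [16]. Recovering a convex envelope requires more than finite convergence for each objective, since one level must serve all linear terms.

The closest constructions to ours are the simplicial partitions of Bundfuss and Dür [6] and their semidefinite strengthening by Sponsel, Bundfuss and Dür [21]. There, sufficiently fine partitions are guaranteed to certify *strictly* copositive matrices. Finite branching schemes based on the KKT conditions [8] instead use the objective in the constraints. We borrow the idea of using a separate relaxation on each cell, and we use the classical device of moving along a direction of negative curvature. The new ingredients are the measurement of cells by coordinate ratios and the uniform estimate in Proposition 4.1.

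Section 2 collects preliminaries. Section 3 defines the cones and states the main theorem. Section 4 proves the key estimate, and Section 5 derives the exactness results. Section 6 gives the negative results, and Section 7 concludes.

### 1.1 Notation

We write $\mathcal S^n$ for the symmetric matrices of order $n$, with the trace inner product. The cones of entrywise nonnegative, positive semidefinite, doubly nonnegative, completely positive and copositive matrices are $\mathcal N^n$, $\mathcal{PSD}^n$, $\mathcal D^n$, $\mathcal{CP}^n$ and $\mathcal{COP}^n$. Coordinates in $\mathbb R^{n+1}$ are indexed by $0,\dots,n$. The all-ones vector is $e$, and the unit vectors are $e^i$. We identify a linear form with its coefficient vector. For a quadratic form $f$, the associated symmetric bilinear form is $f(\cdot,\cdot)$.

## 2 Preliminaries

Let

$$
L=\{d\ge0:Ad=0\},\qquad L_\infty=\{d\in L:d^TQd<0\},
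$$

and put

$$
\widehat Q=\begin{bmatrix}0&c^T\\c&Q\end{bmatrix},\qquad 
\widehat A=[\,b\ \ {-A}\,]^T[\,b\ \ {-A}\,].
$$

Following [23], let $\mathbb K$ be the family of closed convex cones that contain $\mathcal{CP}^{n+1}$ and consist of positive semidefinite matrices with a nonnegative $0$th column. For $\mathcal K\in\mathbb K$ and $x\in S$, define

$$
\ell_{\mathcal K}(x)=\inf\{\langle\widehat Q,Y\rangle:\ \langle\widehat A,Y\rangle=0,\ Ye^0=[1;x],\ Y\in\mathcal K\}. \tag{1}
$$

The resulting lower bound on $\ell^*$ is $\ell_{\mathcal K}=\inf_{x\in S}\ell_{\mathcal K}(x)$. For positive semidefinite $Y$, the first constraint in (1) says that the range of $Y$ lies in $\ker\widehat A$.

The convex envelope of $q$ on a set $F\subseteq\mathbb R^n$ is

$$
f_F(x)=\inf\Big\{\sum_j\lambda_jq(x^j):\ x^j\in F,\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jx^j=x\Big\},
$$

where the sums are finite. Thus $f_S$ is the largest underestimator of $q$ that is convex on $S$. No closure is taken.

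Let $g(x)=[1;x]^T\widehat G[1;x]$ be nonnegative on $S$, and let $G=\widehat G_{1:n,1:n}$. We write $\ell^g_{\mathcal K}(x)$ for the value of (1) with the additional constraint $\langle\widehat G,Y\rangle=0$. The case $g=0$ of the next lemma is the envelope identity in [23, Propositions 5.4 and 5.6]. The proof is Burer's decomposition argument [7].

**Lemma 2.1.** *Let $F=\{x\in S:g(x)=0\}$. If $d^TQd\ge0$ for every $d\in L$ with $d^TGd=0$, then $\ell^g_{\mathcal{CP}^{n+1}}(x)=f_F(x)$ for all $x\in S$.*

*Proof.* The cone $\ker\widehat A\cap\mathbb R^{n+1}_+$ is the closure of the cone generated by $\{1\}\times S$. Hence $z^T\widehat Gz\ge0$ on it. A feasible completely positive matrix is therefore a sum of matrices $zz^T$ with $z$ in this cone and $z^T\widehat Gz=0$. The terms with $z_0>0$ express $x$ as a convex combination of points of $F$. The other terms contribute nonnegatively to the objective. Conversely, each such convex combination gives a feasible matrix with the same value. ∎

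We also need Hoffman's error bound, in the following form.

**Lemma 2.2** ([13]). *For every matrix $R$ there is a constant $C$ such that every nonempty polyhedron $\{d:Rd\le s\}$ contains a point with $\|d\|\le C\|\min\{s,0\}\|$.*

## 3 Piecewise Doubly Nonnegative Relaxations

For an integer $r\ge1$, the hyperplanes

$$
rz_i=k(z_i+z_j),\qquad 0\le i<j\le n,\quad k=1,\dots,r-1,
$$

divide $\mathbb R^{n+1}_+$ into closed full-dimensional polyhedral cones. We call them the *cells of level $r$*. For fixed $n$, there are $O(r^n)$ of them. Define

$$
\mathcal D_r=\sum_{\Delta}\{Y\in\mathcal{PSD}^{n+1}:\text{ every column of }Y\text{ lies in }\Delta\},
$$

where the sum runs over the cells of level $r$.

Each summand is given by one semidefinite constraint and finitely many linear inequalities. The sum is closed because the summands are closed subcones of $\mathcal{PSD}^{n+1}$. It contains $zz^T$ for every $z\ge0$. Hence

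$$
\mathcal{CP}^{n+1}\subseteq\mathcal D_r\subseteq\mathcal D_1=\mathcal D^{n+1},
$$

and $\mathcal D_r\in\mathbb K$.

Only one property of the cells will be used. We call a doubly nonnegative matrix $Y$ **$\varepsilon$-aligned** if, for every pair $i\ne j$, the numbers

$$
\frac{Y_{il}}{Y_{il}+Y_{jl}},\qquad\text{over all }l\text{ with }Y_{il}+Y_{jl}>0,
$$

lie in an interval of length $\varepsilon$. Every element of $\mathcal D_r$ is a sum of $(1/r)$-aligned matrices.

**Lemma 3.1.** *Let $Y$ be $\varepsilon$-aligned with $\varepsilon<1$. If $Y_{ii}>0$ and $Y_{jj}>0$, then $Y_{ij}>0$.*

*Proof.* Otherwise, the ratios for $l=i$ and $l=j$ are $1$ and $0$. ∎

Our main result is the following.

**Theorem 3.1.** *For every $(A,b,Q)$ with $S\ne\emptyset$, there is an $\varepsilon>0$ with the following property. Let $\mathcal K\in\mathbb K$ be such that every element of $\mathcal K$ is a sum of $\varepsilon$-aligned matrices; for instance, let $\mathcal K=\mathcal D_r$ with $r\ge1/\varepsilon$. Then, for every $c\in\mathbb R^n$,*

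$$
\ell_{\mathcal K}(x)=\ell_{\mathcal{CP}^{n+1}}(x)\quad\text{for all }x\in S,\qquad\text{and}\qquad \ell_{\mathcal K}=\ell^*.
$$

*In particular, if $L_\infty=\emptyset$, then $\ell_{\mathcal K}(\cdot)$ is the convex envelope of $q$ on $S$.*

A nonnegative matrix $zz^T$ is $0$-aligned, so the envelope theorem of [23] corresponds to $\varepsilon=0$. For $\varepsilon>0$, alignment does not imply complete positivity. To see this, take an entrywise positive $D\in\mathcal D^5\setminus\mathcal{CP}^5$. The matrix with entries $\eta^{i+j}D_{ij}$ is not completely positive, but it is $\varepsilon$-aligned for small $\eta>0$.

## 4 Aligned Matrices and Negative Curvature

This section proves the following estimate. Its essential feature is that $\varepsilon$ does not depend on $M$, which ranges over a possibly unbounded set.

**Proposition 4.1.** *Let $V\subseteq\mathbb R^N$ be a subspace, $h$ a nonzero linear form with nonnegative coefficients, and $\psi$ a quadratic form on $V\cap\ker h$. There is an $\varepsilon\in(0,1)$ such that $\langle M,Y\rangle\ge0$ whenever*

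1. *$Y$ is $\varepsilon$-aligned, has a positive diagonal, and has range in $V$;*
2. *$f(z)=z^TMz$ is nonnegative on $V\cap\mathbb R^N_+$ and equals $\psi$ on $V\cap\ker h$.*

*If $\psi$ is not positive semidefinite, then the inequality is strict.*

We may scale $Y$ so that $h^TYh=1$. Then $Y-Yhh^TY$ is positive semidefinite. Let $z$ be a random vector with mean $Yh$ and this covariance matrix. Almost surely $z\in V$ and $h(z)=1$, although $z$ need not be nonnegative. We have $\mathbb E\,zz^T=Y$ and

$$
\langle M,Y\rangle=\mathbb Ef(z)=f(Yh)+\mathbb E\,\psi(z-Yh). \tag{2}
$$

Since $Yh\in V\cap\mathbb R^N_+$, this settles the case in which $\psi$ is positive semidefinite.

For the rest of the section, suppose that $\psi$ is not positive semidefinite and that the proposition fails. Then there is a sequence of pairs $(M,Y)$ satisfying conditions 1 and 2 with $\varepsilon\to0$ and $\langle M,Y\rangle\le0$. We suppress the sequence index. The symbols $O$ and $o$ refer to this sequence, inequalities are asserted for all sufficiently large indices, and *fixed* means independent of the index.

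We will write $z$ as a part on which $f$ is convex plus a small remainder. The terms involving the remainder are then bounded by evaluating $f$ at suitable nonnegative vectors.

### 4.1 Separation of Scales

We first group the coordinates by their limiting ratios, as in the standard permutohedral compactification of the positive orthant.

**Lemma 4.1.** *After passing to a subsequence and making a fixed change of coordinates, we may assume that $V=\mathbb R^N$, that $f\ge0$ on $\mathbb R^N_+$, that $h\ge0$, and that the following holds. There are a fixed partition of the indices into blocks $\mathbf B_1,\dots,\mathbf B_\nu$ and positive sequences $X_{ak}=X_{ka}$ such that*

$$
Y_{ij}=(1+o(1))X_{ak}\quad(i\in\mathbf B_a,\ j\in\mathbf B_k),\qquad X_{a+1,k}=o(X_{ak}). \tag{3}
$$

*Proof.* By Lemma 3.1, $Y$ is entrywise positive. Along a subsequence, each ratio $Y_{il}/Y_{jl}$ has a limit in $[0,\infty]$. By alignment, this limit does not depend on $l$. Put $i$ and $j$ in the same block if the limit is positive and finite, and order the blocks by decreasing magnitude.

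Choose $j_a\in\mathbf B_a$. Set $X_{ak}=Y_{j_aj_k}$ and $\xi_i=\lim Y_{il}/Y_{j_al}$ for $i\in\mathbf B_a$. By symmetry,

$$
Y_{ij}=(\xi_i\xi_j+o(1))X_{ak}\quad(i\in\mathbf B_a,\ j\in\mathbf B_k),\qquad X_{a+1,k}=o(X_{ak}). \tag{4}
$$

Let $V_a$ consist of the vectors of $V$ supported on the first $a$ blocks, with $V_0=\{0\}$. The vector $Ye^l/Y_{j_al}$ lies in $V$, and its restriction to blocks $a,\dots,\nu$ tends to $[\xi_{\mathbf B_a};0]$. A coordinate projection of $V$ is closed, so some $g^a\in V_a$ equals $\xi$ on $\mathbf B_a$. By inductively adding a large multiple of $g^{a-1}$, we make $g^a$ strictly positive on the first $a$ blocks.

Let $n_a=\dim(V_a/V_{a-1})\ge1$. Choose $n_a$ vectors of $V_a$ with sum $g^a$ whose classes form a basis of $V_a/V_{a-1}$. They can be taken arbitrarily close to $g^a/n_a$, and hence nonnegative. Together, over all $a$, these vectors form a basis of $V$.

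A coordinate functional belonging to the $a$th group vanishes on $V_{a-1}$. It is therefore a combination $\sum_i p_iz_i$ of the original coordinates in blocks $a,\dots,\nu$. Evaluating it at $g^a$ gives $\sum_{i\in\mathbf B_a}p_i\xi_i=1$. Thus (4) becomes (3) in the new coordinates, with the groups as the new blocks. The basis vectors are nonnegative, so the nonnegativity of $f$ and $h$ is preserved. ∎

We keep the notation $V_a$ and write $\mathbf 1_a$ for the indicator vector of $\mathbf B_a$. A fixed linear form has *order $a$* if it involves only blocks $a,\dots,\nu$. Its *leading coefficient* is then the sum of its coefficients over $\mathbf B_a$, which may be zero.

Let $\sigma$ be the first block on which $h$ is nonzero. Rescale $h$ so that $h(\mathbf 1_\sigma)=1$, and rescale $Y$ and the $X_{ak}$ to retain $h^TYh=1$. Put $\mu_a=X_{a\sigma}$. If $t,t'$ have orders $a,k$ and leading coefficients $\pi,\pi'$, then (3) and $h(z)=1$ give

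$$
\mathbb E[t(z)t'(z)]=(\pi\pi'+o(1))X_{ak},\qquad \mathbb E\,t(z)=(\pi+o(1))\mu_a. \tag{5}
$$

In particular, $\mu_\sigma\to1$, $\mu_{a+1}=o(\mu_a)$ and $\mu_a^2=O(X_{aa})$. From now on we omit the argument $z$ of a linear form.

### 4.2 The Convex Part

Let $\beta$ be the least index such that $\psi$ is not positive semidefinite on $V_\beta\cap\ker h$. We distinguish two cases.

**Case 1.** Some $\delta\in V_\beta\cap\ker h$ with $\psi(\delta)<0$ is strictly positive on $\mathbf B_\beta$. Fix such a $\delta$ and put $\omega=\beta-1$. Here $\beta\ge2$ because $f\ge0$ on the orthant, and $\sigma\ne\beta$ because $h(\delta)=0$.

**Case 2.** There is no such $\delta$. Put $\omega=\beta$.

In both cases, let $\Omega=X_{\omega\beta}$. We classify the blocks as follows.

- Block $\beta$ is *tied* in Case 2, and block $\sigma$ is *tied* if $\sigma\ge\beta$.
- The *base* blocks are the blocks $a<\beta$ and the tied blocks. Equivalently, they are $1,\dots,\omega$ and $\sigma$.
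- All other blocks are *minor*.

By (3),

$$
X_{aa}=O(\Omega)\ \text{ for tied }a,\qquad X_{kk}=o(\Omega)\ \text{ for minor }k. \tag{6}
$$

Let $U$ be the space of vectors that are constant on each tied block and zero on each minor block. Put

$$
U_0=U\cap\ker h,\qquad Z=\{d\in U_0:\psi(d)=0\}.
$$

**Lemma 4.2.** *We have $U_0\subseteq V_\omega$, and $\psi$ is positive semidefinite on $U_0$. In Case 2 with $\sigma\ne\beta$, we also have $Z\subseteq V_{\beta-1}$ and $\psi(Z,V_\beta\cap\ker h)=0$.*

*Proof.* If $\sigma>\omega$, the value of $d\in U$ on block $\sigma$ is $h(d)$. Hence $U_0\subseteq V_\omega$. A vector $d\in U_0\cap V_{\beta-1}$ has $\psi(d)\ge0$ by the choice of $\beta$. Any other $d\in U_0$ occurs only in Case 2. Then one of $\pm d$ is strictly positive on $\mathbf B_\beta$, so again $\psi(d)\ge0$.

In Case 2 with $\sigma\ne\beta$, let $\Gamma$ be the set of vectors of $V_\beta\cap\ker h$ that are strictly positive on $\mathbf B_\beta$. It is relatively open and contains $\mathbf 1_\beta-h(\mathbf 1_\beta)\mathbf 1_\sigma$. Moreover, $\psi\ge0$ on $\Gamma$. A zero of $\psi$ in $\Gamma$ would be a local minimizer, making $\psi$ positive semidefinite on $V_\beta\cap\ker h$. Therefore $Z\subseteq V_{\beta-1}$. For $d\in\Gamma$ and $\kappa\in Z$, the line $d+\mathbb R\kappa$ lies in $\Gamma$, which forces $\psi(\kappa,d)=0$. Finally, $\Gamma$ spans $V_\beta\cap\ker h$. ∎

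Fix a linear map $P$ with $\psi(d)=\|Pd\|^2$ on $U_0$, so that $Z=\ker P$.

Call $v\in\ker h$ *coupled* if $\psi(Z,v)\ne0$. In that case, let $\alpha(v)$ be the least $a$ with $\psi(Z\cap V_a,v)\ne0$. Otherwise, let $\alpha(v)=\omega$. These notions depend only on $v$ modulo $U_0$, and $\alpha(v)\le\omega$.

The functional $\psi(\cdot,v)$ on $U_0$ vanishes on $Z\cap V_{\alpha(v)-1}$. It is therefore the sum of a functional vanishing on $U_0\cap V_{\alpha(v)-1}$ and one vanishing on $Z$. For fixed $v$, this gives

$$
\psi(d,v)=\lambda_v(d)+O(\|Pd\|),\qquad d\in U_0, \tag{7}
$$

where $\lambda_v$ has order $\alpha(v)$. We take $\lambda_v=0$ if $v$ is not coupled.

We next define two finite families of pairs, each consisting of a fixed linear form and a fixed vector in $\ker h$.

*Two-sided pairs.* In every tied block $a$, choose an index $i_a$. For each other $i\in\mathbf B_a$, take the pair

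$$
y=z_i-z_{i_a},\qquad w=e^i-h_i\mathbf 1_\sigma.
$$

The form $y$ has order $a$ and leading coefficient zero. The vector $w$ is supported on base blocks of index at most $a$.

*One-sided pairs.* Write the part of $z$ on the minor blocks as $\sum t\rho$, using the pairs $(t,\rho)=(z_i,e^i)$. In Case 1, on block $\beta$, use instead

$$
(t_*,\rho_*)\qquad\text{and}\qquad(z_i-\delta_it_*,\,e^i),\quad i\in\mathbf B_\beta.
$$

Here $\rho_*$ is the part of $\delta$ on $\mathbf B_\beta$, and $t_*$ is a sufficiently small fixed positive multiple of one coordinate in that block. In this way, each $\rho\ge0$ is supported on one minor block $k$, and the corresponding $t$ has order $k$ and a positive leading coefficient.

For each pair, put $v^\circ=\rho-h(\rho)\mathbf 1_\sigma$.

- If $v^\circ$ is coupled, choose $v\in v^\circ+(Z\cap V_{\alpha(v^\circ)})$ with $\psi(v)<0$. This is possible because $\psi$ is affine and nonconstant on that set.
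- If $v^\circ$ is not coupled, take $v=v^\circ$, except that we take $v=\delta$ for the pair $(t_*,\rho_*)$.

Always $v-v^\circ\in U_0$. The resulting pairs $(t,v)$ are the one-sided pairs. For each of them, put $\gamma=\max\{\alpha(v),\sigma\}$ if $\sigma<k$, and $\gamma=\alpha(v)$ otherwise. By construction:

- **(a)** $\gamma<k$ and $v-\rho\in U\cap V_\gamma$.
- **(b)** If $\psi(v)\ge0$, then $\gamma\ge\omega$, so $X_{\gamma k}\le\Omega$.
- **(c)** In Case 1, the pair with $t=t_*$ has $\psi(v)<0$ and $X_{\gamma k}\ge\Omega$.

Now define the random vector

$$
u=z-\sum yw-\sum tv,
$$

where the sums run over the two families. Then $u\in U$ and $h(u)=1$. By (a) and the support property of $w$, each coordinate of $u$ in a base block $a$ is a form of order $a$ with leading coefficient one. Thus $\bar u=\mathbb Eu$ equals $(1+o(1))\mu_a$ on that block. In particular, $\bar u\ge0$. Put

$$
\Phi=\mathbb Ef(u)=f(\bar u)+\mathbb E\|P(u-\bar u)\|^2. \tag{8}
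$$

Both terms on the right are nonnegative. By (5) and (6), $\mathbb E\|z-u\|^2=o(\Omega)$. Since $f(z-u)=\psi(z-u)$, we obtain

$$
\langle M,Y\rangle=\Phi+2\sum\mathbb E[y\,f(u,w)]+2\sum\mathbb E[t\,f(u,v)]+o(\Omega). \tag{9}
$$

### 4.3 Estimates

**Lemma 4.3.** *In Case 2, $\Omega=O(\Phi)$.*

*Proof.* Fix $d\in V_\beta\cap\ker h$ with $\psi(d)<0$. The first $\beta$ blocks are base blocks, so $\bar u\pm\theta\mu_\beta d\ge0$ for a small fixed $\theta>0$. Adding the values of $f$ at these points gives

$$
f(\bar u)\ge\theta^2\mu_\beta^2|\psi(d)|.
$$

If $\sigma=\beta$, then $\Omega=\mu_\beta\to1$, and we are done. Otherwise, take $i\in\mathbf B_\beta$. The $i$th coordinate vanishes on $Z$ by Lemma 4.2, so $\operatorname{Var}u_i=O(\Phi)$ by (8). Hence $(1+o(1))\Omega=\bar u_i^2+\operatorname{Var}u_i=O(\Phi)$. ∎

**Lemma 4.4.** *For every two-sided pair, $\mathbb E[y\,f(u,w)]=o(\Phi+\Omega)$.*

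*Proof.* Let $a$ be the block of the pair. If $u'\ge\bar u/2$, then $u'\pm\theta\mu_aw\ge0$ for a small fixed $\theta>0$. Nonnegativity of $f$ at these points, together with $\mu_a^2=O(\Omega)$, gives

$$
\mu_a|f(u',w)|=O(f(u')+\Omega). \tag{10}
$$

By (7),

$$
\mathbb E[y\,f(u,w)]=(\mathbb Ey)f(\bar u,w)+\mathbb E[y\,\lambda_w(u-\bar u)]+O\big(\mathbb E[|y|\,\|P(u-\bar u)\|]\big).
$$

Since $\mathbb Ey=o(\mu_a)$, the first term is $o(\Phi+\Omega)$ by (10). Since $\mathbb Ey^2=o(\Omega)$, the same holds for the last term by the Cauchy–Schwarz inequality.

The middle term vanishes unless $w$ is coupled. If $w$ is coupled, then $a=\sigma$ by Lemma 4.2. Writing $\alpha=\alpha(w)$, we see from (5) that the middle term is $o(\mu_\alpha)$. It remains to show that $\mu_\alpha=O(\Phi+\Omega)$.

Fix $\kappa\in Z\cap V_\alpha$ with $\psi(\kappa,w)\ne0$, small enough that $\bar u\pm\mu_\alpha\kappa\ge\bar u/2$. The values of $f$ at these two points are nonnegative and sum to $2f(\bar u)$. Apply (10) at both points and use $\mu_\sigma\to1$. The two values of $f(\cdot,w)$ are $O(\Phi+\Omega)$, and they differ by $2\mu_\alpha\psi(\kappa,w)$. This proves the claim. ∎

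**Lemma 4.5.** *Let $(t,v)$ be a one-sided pair with block $k$ and leading coefficient $\pi>0$. For every sufficiently small fixed $\theta>0$,*

$$
2\,\mathbb E[t\,f(u,v)]\ge-\theta(\pi+o(1))\psi(v)X_{\gamma k}-o(\Phi+\Omega).
$$

*Proof.* Write $\alpha=\alpha(v)$ and set

$$
\tau=\mathbb Et=(\pi+o(1))\mu_k,\qquad \hat u=\mathbb E[tu]/\tau,\qquad \hat\mu_a=X_{ak}/\mu_k.
$$

Then $\hat u\in U$, $h(\hat u)=1$ and $\mathbb E[t\,f(u,v)]=\tau f(\hat u,v)$. On a base block $a$, the vector $\hat u$ equals $(1+o(1))\hat\mu_a$. Also $\hat\mu_{a+1}=o(\hat\mu_a)$. The Cauchy–Schwarz inequality gives

$$
\tau^2\|P(\hat u-\bar u)\|^2=\|\mathbb E[tP(u-\bar u)]\|^2=O(X_{kk}\Phi). \tag{11}
$$

*Step 1: truncating $\hat u$.* Consider the following linear system in $d\in U_0$:

$$
\begin{aligned}
d_i&=\hat u_i-\bar u_i &&\text{on blocks }a\ge\alpha,\\
d_i&\ge\hat\mu_\alpha-\bar u_i &&\text{on blocks }a<\alpha,\\
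\|Pd\|_\infty&\le\|P(\hat u-\bar u)\|_\infty.
\end{aligned}
$$

Its coefficient matrix is fixed, and $\hat u-\bar u$ is a solution. The zero vector violates it by $O(\mu_\alpha+\hat\mu_\alpha)$. By Lemma 2.2, there is a solution with

$$
\|d\|=O(\mu_\alpha+\hat\mu_\alpha). \tag{12}
$$

Put $u'=\bar u+d$. Since $\lambda_v(\hat u-u')=0$, relations (6), (7) and (11) give

$$
\tau|f(\hat u,v)-f(u',v)|=O(\sqrt{X_{kk}\Phi})=o(\Phi+\Omega). \tag{13}
$$

*Step 2: moving along $v$.* The vector $u'$ is nonnegative and is at least $\hat\mu_\gamma/2$ on each base block of index at most $\gamma$. By (a), $u'+\zeta v\ge0$ for $\zeta=\theta\hat\mu_\gamma$, provided that $\theta$ is small. Put $p=\tau/\zeta$. Expanding $f(u'+\zeta v)\ge0$ gives

$$
2\tau f(u',v)\ge-pf(u')-\tau\zeta\psi(v),\qquad \tau\zeta=\theta(\pi+o(1))X_{\gamma k}. \tag{14}
$$

By (13) and (14), it suffices to prove $pf(u')=o(\Phi)$.

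*Step 3: comparing $pu'$ with $\bar u$.* Since $\gamma<k$,

$$
p=O(\mu_k^2/X_{\gamma k})=O(X_{kk}/X_{\gamma k})=o(1).
$$

We claim that $p\hat\mu_a=o(\mu_a)$ for every base block $a\ge\alpha$. We have $p\hat\mu_a=O(\mu_kX_{ak}/X_{\gamma k})$, and there are three possibilities.

- If $\gamma=\sigma$, then $X_{\gamma k}=\mu_k$ and $k>\sigma$. Hence $p\hat\mu_a=O(X_{ak})=o(\mu_a)$.
- If $\gamma=\alpha$ and $a<k$, then $p\hat\mu_a=O(\mu_k)=o(\mu_a)$.
- If $a>k$, then $a=\sigma$. Here $\hat\mu_a=1$ and $\mu_a\to1$, so the claim follows from $p=o(1)$.

Together with (12), which handles the blocks $a<\alpha$, this gives a positive sequence $\eta\to0$ with $pu'\le\eta\bar u/2$.

*Step 4: bounding $f(u')$.* Put $s=p/\eta$. Then $su'\le\bar u/2$, and applying $h$ gives $s\le1/2$. The vector $u''=(\bar u-su')/(1-s)$ is nonnegative, and

$$
sf(u')+(1-s)f(u'')=f(\bar u)+\frac{s}{1-s}\psi(d).
$$

Using $f(u'')\ge0$, the bound on $Pd$ from Step 1, and (11), we conclude that

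$$
0\le pf(u')\le\eta f(\bar u)+2p\|Pd\|^2\le\eta\Phi+O(\Phi X_{kk}/X_{\gamma k})=o(\Phi).
$$

∎

*Proof of Proposition 4.1.* Substituting Lemmas 4.4 and 4.5 into (9) gives

$$
\langle M,Y\rangle\ge\Phi-\sum\theta(\pi+o(1))\psi(v)X_{\gamma k}-o(\Phi+\Omega).
$$

The sum runs over the one-sided pairs, and each pair has its own $\theta$.

First fix $\theta$ for the pairs with $\psi(v)<0$. Their contributions are nonnegative. These contributions and $\Phi/2$ add up to at least $2C\Omega$ for some fixed $C>0$. This follows from (c) in Case 1 and from Lemma 4.3 in Case 2.

By (b), we can then fix $\theta$ for the remaining pairs so small that their total contribution is at least $-C\Omega$. Therefore

$$
\langle M,Y\rangle\ge\Phi/2+C\Omega-o(\Phi+\Omega)>0,
$$

which contradicts the choice of the sequence. ∎

## 5 Exact Relaxations

Proposition 4.1 lets us replace an aligned matrix by a completely positive one without changing its $0$th column.

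**Lemma 5.1.** *For every subspace $V\subseteq\mathbb R^{n+1}$ and every $Q\in\mathcal S^n$, there is an $\varepsilon>0$ with the following property. If $Y$ is $\varepsilon$-aligned with range in $V$ and $\eta>0$, then some $W\in\mathcal{CP}^{n+1}$ with range in $V$ satisfies*

$$
We^0=Ye^0,\qquad \langle Q,W_{1:n,1:n}\rangle\le\langle Q,Y_{1:n,1:n}\rangle+\eta.
$$

*Proof.* We may assume that $Y\ne0$. Let $\mathbf J=\{i:Y_{ii}>0\}$, and let $V_{\mathbf J}$ consist of the vectors of $V$ supported on $\mathbf J$. There are finitely many sets $\mathbf J$, so it suffices to find an $\varepsilon\in(0,1)$ for each. In applying Proposition 4.1, we delete the coordinates outside $\mathbf J$. Write $X=Y_{1:n,1:n}$ and $q_0(z)=z_{1:n}^TQz_{1:n}$.

Suppose first that $0\notin\mathbf J$. If $q_0(z)<0$ for some nonnegative $z\in V_{\mathbf J}$, take $W$ to be a large multiple of $zz^T$. Otherwise, Proposition 4.1 with $h=e$ and $f=q_0$ gives $\langle Q,X\rangle\ge0$, and we take $W=0$.

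Now suppose that $0\in\mathbf J$, and scale $Y$ so that $Ye^0=[1;\bar x]$. By Lemma 3.1, $\bar x$ lies in the relative interior of

$$
S_{\mathbf J}=\{x\ge0:[1;x]\in V_{\mathbf J}\}.
$$

Let $\varphi$ be the convex envelope of $x^TQx$ on $S_{\mathbf J}$. We claim that $\varphi(\bar x)\le\langle Q,X\rangle$.

This is clear if $\varphi(\bar x)=-\infty$. Otherwise, $\varphi$ is finite at a relative interior point of its domain, so it has an affine minorant $a$ with $a(\bar x)=\varphi(\bar x)$ [14, Theorems 7.2 and 23.4]. Let $f$ be the quadratic form with $f([1;x])=x^TQx-a(x)$. It is nonnegative on the cone generated by $\{1\}\times S_{\mathbf J}$, and hence on its closure $V_{\mathbf J}\cap\mathbb R^{n+1}_+$. On $\{z_0=0\}$ it equals $q_0$, whatever $a$ is. Proposition 4.1 with $h=e^0$ therefore applies with an $\varepsilon$ independent of $\bar x$ and $a$. It gives $\langle Q,X\rangle\ge a(\bar x)$, proving the claim.

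Finally, take $W=\sum_j\lambda_j[1;x^j][1;x^j]^T$ for a convex combination $\bar x=\sum_j\lambda_jx^j$ in $S_{\mathbf J}$ of value at most $\langle Q,X\rangle+\eta$. ∎

### 5.1 Linear Constraints

*Proof of Theorem 3.1.* Take $\varepsilon$ from Lemma 5.1 with $V=\ker\widehat A$. It depends only on $(A,b,Q)$.

Let $Y$ be feasible in (1), and write it as a sum of $\varepsilon$-aligned matrices. The summands are positive semidefinite, so each has range in $V$. Apply Lemma 5.1 to each summand and add the results. The sum is completely positive and satisfies the constraints of (1). Its objective value exceeds $\langle\widehat Q,Y\rangle$ by an arbitrarily small amount at most, because the term involving $c$ depends only on the $0$th column.

Thus $\ell_{\mathcal{CP}^{n+1}}(x)\le\ell_{\mathcal K}(x)$. The reverse inequality follows from $\mathcal{CP}^{n+1}\subseteq\mathcal K$.

If $L_\infty=\emptyset$, Lemma 2.1 with $g=0$ gives $\ell_{\mathcal K}(\cdot)=f_S(\cdot)$, and hence $\ell_{\mathcal K}=\ell^*$. If $L_\infty\ne\emptyset$, then $\ell_{\mathcal K}\le\ell^*=-\infty$. ∎

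In particular, each instance with an unbounded doubly nonnegative relaxation in [23, Proposition 5.5] is solved exactly by $\mathcal D_r$ for large $r$.

Proposition 4.1 also shows that the semidefinite test of [21] certifies every copositive matrix, including those on the boundary of the cone, on suitable partitions.

**Corollary 5.1.** *Let $M\in\mathcal{COP}^{n+1}$. For all sufficiently large $r$, we have $R^TMR\in\mathcal{PSD}^{n+1}+\mathcal N^{n+1}$ for every square matrix $R$ whose columns lie in one cell of level $r$.*

*Proof.* Apply Proposition 4.1 with $h=e$ to each principal submatrix of $M$. For large $r$, it gives $\langle M,Y\rangle\ge0$ for every $(1/r)$-aligned $Y$. If $D\in\mathcal D^{n+1}$, then $RDR^T$ is such a matrix. Hence $R^TMR$ lies in the dual cone of $\mathcal D^{n+1}$, which is $\mathcal{PSD}^{n+1}+\mathcal N^{n+1}$. ∎

### 5.2 Binary and Complementarity Constraints

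The strict inequality in Proposition 4.1 allows additional quadratic constraints.

**Theorem 5.1.** *Let $g$ be a quadratic function that is nonnegative on $S$, and let $F=\{x\in S:g(x)=0\}$. There is an $r_0=r_0(A,b,Q,g)$ such that*

$$
\ell^g_{\mathcal D_r}(x)=\ell^g_{\mathcal{CP}^{n+1}}(x)\qquad\text{for all }r\ge r_0,\ c\in\mathbb R^n,\ x\in S.
$$

*If $d^TQd\ge0$ for all $d\in L$ with $d^TGd=0$, then this function is the convex envelope $f_F$.*

*Proof.* Let $V=\ker\widehat A$ and $f(z)=z^T\widehat Gz$. As in Lemma 2.1, $f\ge0$ on $V\cap\mathbb R^{n+1}_+$. Write a feasible matrix as a sum of nonzero $(1/r)$-aligned matrices, each of which has range in $V$.

For large $r$, Proposition 4.1 with $h=e$, applied to every subspace $V_{\mathbf J}$, gives $\langle\widehat G,Y\rangle\ge0$ for each summand $Y$. These numbers add up to zero, so they all vanish.

Consider a summand $Y$, and let $\mathbf J=\{i:Y_{ii}>0\}$. The strict part of Proposition 4.1 shows that $f$ is positive semidefinite on $V_{\mathbf J}\cap e^\perp$. By (2), $f(Ye)=0$. The vector $Ye$ is strictly positive on $\mathbf J$, so it is a local minimizer of $f$ on $V_{\mathbf J}$. Hence $f$ is positive semidefinite on $V_{\mathbf J}$, and the range of $Y$ lies in the subspace

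$$
V'_{\mathbf J}=\{z\in V_{\mathbf J}:f(z)=0\}.
$$

There are finitely many such subspaces. Take $r$ large enough that Lemma 5.1 applies to all of them. The resulting completely positive matrices satisfy $\langle\widehat A,W\rangle=\langle\widehat G,W\rangle=0$, and we conclude as in the proof of Theorem 3.1. The last assertion is Lemma 2.1. ∎

Several constraints of this kind can be added into one. The choice $g=x_ix_j$ gives a complementarity constraint. The choice $g=x_j(1-x_j)$ gives a binary constraint when $x_j\le1$ on $S$, which is the assumption made in [7].

## 6 Inexact Relaxations

We now show that two familiar ways of approximating the completely positive cone do not have the property in Theorem 3.1. The rescaling argument follows an idea of Dickinson, Dür, Gijben and Hildebrand [9].

Let $H\in\mathcal S^5$ be the Horn matrix, indexed by $0,\dots,4$. It is copositive but does not belong to $\mathcal{PSD}^5+\mathcal N^5$ [12]. Consider the instance

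$$
S=\{x\in\mathbb R^5_+:e^Tx=1\},\qquad q(x)=x_{1:4}^TH_{1:4,1:4}\,x_{1:4}. \tag{15}
$$

Parrilo's cone $\mathcal C_s\subseteq\mathcal S^6$ is closed. It consists of the matrices $M$ for which

$$
(e^Tz)^s\,z^TMz=\sum_{\mathbf I\subseteq\{0,\dots,5\}}p_{\mathbf I}(z)\prod_{i\in\mathbf I}z_i, \tag{16}
$$

where each $p_{\mathbf I}$ is a sum of squares and each term is a form of degree $s+2$ [18, 22].

**Proposition 6.1.** *For the instance (15), $\ell_{\mathcal K}(\cdot)\ne f_S(\cdot)$ in each of the following cases.*

1. *$\mathcal K$ is the dual cone of $\mathcal C_s$, for any $s\ge0$.*
2. *$\mathcal K=\sum_\Delta\{Y\in\mathcal{PSD}^6:R_\Delta YR_\Delta^T\ge0\}$, where the finitely many cones $\Delta=\{z:R_\Delta z\ge0\}$ have union $\mathbb R^6_+$, and one of them contains a neighborhood of $e^0+e^5$ relative to $\mathbb R^6_+$.*

*Proof.* For $\eta>0$, let $M_\eta$ be the matrix of the form $[\eta z_0;z_{1:4}]^TH[\eta z_0;z_{1:4}]$. On $\{1\}\times S$, this form is nonnegative and differs from $q$ by an affine function. If $\ell_{\mathcal K}(\cdot)=f_S(\cdot)$, it follows that

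$$
\langle M_\eta,Y\rangle\ge0\quad\text{for all }\eta>0\text{ and all }Y\in\mathcal K\text{ with }\langle\widehat A,Y\rangle=0,\ Y_{00}=1. \tag{17}
$$

We show that (17) fails in both cases.

*Case 1.* Every nonzero $Y\in\mathcal K$ with $\langle\widehat A,Y\rangle=0$ has $Y_{00}>0$. By (17) and the compactness of the trace-one section of $\mathcal K$,

$$
M_\eta+\eta^3e^0(e^0)^T+\lambda\widehat A\in\mathcal C_s
$$

for some $\lambda$ depending on $\eta$. Substitute $z=[1;\eta y;1-\eta e^Ty]$ in (16) and divide by $2^s\eta^2$. The left-hand side becomes $[1;y]^TH[1;y]+\eta$. Each term on the right becomes a sum of squares of bounded degree, multiplied by a product of distinct factors among $y_1,\dots,y_4$ and $1-\eta e^Ty$.

For $\eta\le1/16$, these products are at least $1/2$ on $[1,2]^4$. The sums of squares are therefore uniformly bounded there, and so are their coefficients. Letting $\eta\to0$ along a subsequence gives

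$$
[1;y]^TH[1;y]=\sum_{\mathbf I\subseteq\{1,\dots,4\}}\bar p_{\mathbf I}(y)\prod_{i\in\mathbf I}y_i
$$

with sums of squares $\bar p_{\mathbf I}$. The leading forms of the terms are nonnegative on the orthant and cannot cancel. Thus every term has degree at most two. This gives $H\in\mathcal{PSD}^5+\mathcal N^5$, a contradiction.

*Case 2.* Choose an entrywise positive $D\in\mathcal D^5$ with $D_{00}=1$ and $\langle H,D\rangle<0$. Define

$$
T_\eta[y_0;y]=[y_0;\eta y;y_0-\eta e^Ty],\qquad Y=T_\eta DT_\eta^T.
$$

Then $Y_{00}=1$, $\langle\widehat A,Y\rangle=0$ and $\langle M_\eta,Y\rangle=\eta^2\langle H,D\rangle<0$.

Let $p^T$ be a nonzero row of $R_\Delta$ for the distinguished cone. If $p_0+p_5>0$, then $T_\eta^Tp$ tends to a positive multiple of $e^0$. Otherwise, the neighborhood assumption forces $p_0=p_5=0$ and $p\ge0$, so $T_\eta^Tp/\eta$ is a fixed nonzero nonnegative vector. Since $D$ is entrywise positive, $R_\Delta YR_\Delta^T\ge0$ for small $\eta$. Hence $Y\in\mathcal K$, contradicting (17). ∎

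The covers in the second case can have arbitrarily small diameter on the unit simplex. Small diameter therefore cannot replace the control of ratios in Theorem 3.1.

Finally, the dependence on $Q$ in Theorem 3.1 cannot be removed by any choice of semidefinite cones. Suppose that a semidefinite representable $\mathcal K\in\mathbb K$ gave $\ell_{\mathcal K}=\ell^*$ on the unit simplex for $c=0$ and all $Q\in\mathcal S^n$. Then $\mathcal{COP}^n$ would be the dual cone of the set of feasible blocks $Y_{1:n,1:n}$. Duals of semidefinite representable sets are semidefinite representable [11], whereas $\mathcal{COP}^n$ is not for $n\ge5$ [5, Corollary 3.18].

## 7 Concluding Remarks

We have shown that the convex envelope theorem does not require the completely positive cone. For each instance, a finite level of one fixed hierarchy of piecewise doubly nonnegative relaxations gives the same underestimator, and that level serves all linear terms. The result includes unbounded feasible regions, degenerate objectives, and binary and complementarity constraints.

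The proof uses compactness and gives no explicit bound on the level. The number of cells also grows at least exponentially with $n$ when $r\ge2$, so we make no claim of polynomial-time solvability. It would be interesting to bound the level in terms of the encoding length of $(A,b,Q)$ and to refine the ratios adaptively.
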